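Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Minimizing a superposition of smooth convex functions with an oracle that returns one part of the model at a time

We minimize a monotone Lipschitz convex function of smooth convex functions. The inner functions are divided into $m$ blocks, and a query linearizes one block. The fast gradient method with a $(\delta,L)$-model needs $O(m\sqrt K)$ queries, where $K=LR^2/\varepsilon$. We construct a randomized method that needs $O\big((mK^{1/4}+\sqrt{mK})\ln^3K\big)$ queries, and prove that this bound is optimal up to the logarithmic factor. The outer function may be nonsmooth, and the bound does not depend on the norms of the gradients. Bibl. 13.

**Keywords:** model of a function, superposition of functions, fast gradient method, level method, variance reduction, lower bounds.

## 1. Introduction

A nonsmooth problem can be solved at the rate of a smooth one if its nonsmooth part is known and is kept inside the model of the function. Gasnikov and Tyurin [1] made this principle into a general method. One of their main examples [1, Section 4.7], treated earlier by Lan [2], is the superposition $F=\Phi(f_1,\dots,f_m)$. Here each $f_j$ is convex with an $L_j$-Lipschitz gradient, and $\Phi$ is convex, nondecreasing and $M$-Lipschitz in the $\ell_1$-norm. Linearizing all the $f_j$ gives a $(0,L)$-model with $L=M\sum_jL_j$. On a set of diameter $R$, accuracy $\varepsilon$ then costs $O(\sqrt K)$ models, where $K=LR^2/\varepsilon$.

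This count treats a model as one object, although it consists of $m$ gradients. We ask how many of these gradients are really needed, and how often the whole model has to be rebuilt.

When $\Phi$ is a sum, the randomized complexity is $m+\sqrt{mK}$ up to a logarithm [3], [4]. For nonsmooth $\Phi$, the randomized improvements known to us depend on a bound $G$ on the gradients. For example, an average of $G$-Lipschitz convex functions costs $\widetilde O(m+\sqrt m\,GR/\varepsilon)$ proximal queries [4], where $\widetilde O$ hides logarithms; see also [5, Section 7] for sums of compositions. A maximum of $L_1$-smooth functions costs $\widetilde O\big(m(L_1R^2/\varepsilon)^{1/3}+G^2R^2/\varepsilon^2\big)$ queries [6], and the first term is necessary [7]. These bounds lose the $\varepsilon^{-1/2}$ rate for which the model was introduced. For the class of [1], we know of no published bound better than $m\sqrt K$.

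We show that
$$\widetilde O\big(mK^{1/4}+\sqrt{mK}\big)$$
queries suffice. Thus, for large $m$, the whole computation costs as many queries as $\widetilde O(K^{1/4})$ models. The same bound holds if each of the $m$ parts is a block of several inner functions, and in this generality we prove a matching lower bound.

Several ingredients are borrowed. The contraction (5) is used in [8] and [6]. The level constraint comes from level methods [2], and stored minorants of the components appear in [9]. Raising the weights of violated constraints goes back to Clarkson [10], and carrying a violation over to the next step resembles the virtual queues of [11]. The lower bound combines chains with an insensitive zone [4] and secret sharing from random linear codes [12].

Section 2 describes and analyzes the method. Section 3 proves the lower bound, and Section 4 lists consequences. The Appendix shows how to solve the auxiliary problem.

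## 2. Fast method with an oracle that returns a part of the model

We consider the problem
$$F(x)=\Phi\big(f_1(x),\dots,f_n(x)\big)\to\min_{x\in Q}\tag{1}$$
in a finite-dimensional Euclidean space, under the following assumptions.

1. $Q$ is convex and compact, with diameter at most $R$.
2. Each $f_j$ is convex and has an $L_j$-Lipschitz gradient, $L_j>0$.
3. $\Phi:\mathbb R^n\to\mathbb R$ is convex, and for some $M_j>0$,
$$\Phi(\zeta')\le\Phi(\zeta)+\sum_jM_j[\zeta'_j-\zeta_j]_+\qquad\forall\zeta,\zeta'.\tag{2}$$

For $M_j=M$, condition (2) says exactly that $\Phi$ is nondecreasing and $M$-Lipschitz in the $\ell_1$-norm. Put $L=\sum_jM_jL_j$ and $K=LR^2/\varepsilon$, and assume $K\ge2$. Let $x_*$ be a minimizer, $F_*=F(x_*)$, and $f=(f_1,\dots,f_n)$.

**Definition 1.** The indices $1,\dots,n$ are partitioned into $m$ blocks. A *query* $(i,y)$, with $y\in Q$, returns $f_j(y)$ and $\nabla f_j(y)$ for all $j$ in block $i$. A *pass* is a query to every block at one point. A method knows $Q$, $\Phi$, the partition and the constants, and must return a point of $Q$.

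We count only queries. Convex problems made up of known functions are regarded as solvable at no cost. The case $n=m$ is the one in the Introduction.

We use Nemirovski's notion of an inexact solution, as in [1, Definition 4].

**Definition 2.** A point $z\in\mathcal Z$ is a *$\widetilde\delta$-solution* of the convex problem $\min_{\mathcal Z}\phi$ if some $\xi\in\partial\phi(z)$ satisfies $\langle\xi,z'-z\rangle\ge-\widetilde\delta$ for all $z'\in\mathcal Z$.

Divide $x$ by $R$, $f_j$ by $L_jR^2$, and $F$ by $LR^2$. In this section and the Appendix we may then assume that $R=L_j=1$, that $\varepsilon=1/K$, and that (2) holds with weights $w_j>0$ of sum $1$.

Make one pass at any $y\in Q$. Let $x_0$ minimize the model $\Phi\big(f(y)+f'(y)(x-y)\big)$ over $Q$, and let $\Lambda_0$ be the minimum. By (2),
$$\Lambda_0\le F_*\le F(x_0)\le\Lambda_0+\tfrac12.\tag{3}$$

The idea of the method is as follows. The linearization error of $f_j$ is treated as a debt $r_j$, and the next step is penalized unless it leaves that much slack in coordinate $j$. If it does not, the optimality condition allows us to increase the weight $c_j$ with which $f_j$ enters the smooth part of the auxiliary problem. The weight grows geometrically, so only logarithmically many debts remain unpaid, and a small extra slack $h$ covers them.

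The parameters are
$$\lambda=\lceil\ln 16K\rceil,\quad J=17\lambda,\quad N=J+\lceil K^{1/4}\rceil,\quad \tau=\frac1{64N},\quad T=1024N\lambda,$$
$$\sigma=\frac4T,\quad C=1+16\sigma K,\quad \rho=\frac CN,\quad \bar e=\tau\sigma,\quad h=72J\tau\bar e.$$
Since $JC=J+17K/(16N)\le2N^3$ and $C\le e^\lambda$, we have
$$2\rho h\le\frac\sigma8,\qquad 8Nh=9J\bar e,\qquad \Big(\frac{17}{16}\Big)^J\ge C,\qquad C\tau\le1+\frac K{N^2}.\tag{4}$$
The first inequality is the one that forces $N$ to be of order $K^{1/4}$. Below, the *tangent* of a function at a point is its affine Taylor approximation there.

**Algorithm.**

**Given:** the point $x_0$ and a level $\Lambda$.

**Step 0.** Put $x=u=x_0$, $c_j=1$, $p_j=1/16$, $r_j=0$. Let $b_j$ be the tangent of $f_j$ at $x_0$.

**Step $t=1,\dots,T$.** Define
$$g_j(v)=\frac{f_j\big((1-\tau)x+\tau v\big)-(1-\tau)f_j(x)}{\tau}.\tag{5}$$
Let $a_j$ be the tangent of $g_j$ at $u$, and put
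$$\ell_j=\max\{a_j,b_j\},\qquad \rho_j=\min\{p_j,\rho\},\qquad \chi_j(s)=p_j[r_j-s]_++\rho_j[r_j+h-s]_+.$$
Find a $\sigma/8$-solution $(v,\zeta)$ of the auxiliary problem
$$\frac12\|v-u\|^2+\sum_jw_j\Big[c_j\big(g_j(v)-b_j(v)\big)+\chi_j\big(\zeta_j-a_j(v)\big)+\chi_j\big(\zeta_j-b_j(v)\big)\Big]\to\min_{\mathcal Z},\tag{6}$$
$$\mathcal Z=\{(v,\zeta):\ v\in Q,\ \ \zeta_j\ge\ell_j(v)\ \forall j,\ \ \Phi(\zeta)\le\Lambda\}.$$
If $\mathcal Z$ is empty, stop and return $x$. Otherwise compute
$$s_j=\zeta_j-\ell_j(v),\qquad e_j=g_j(v)-\ell_j(v),\qquad \Delta=\frac12\|v-u\|^2+\sum_jw_jc_je_j,$$
$$d_j=\begin{cases}p_j,&s_j<r_j,\\ \rho_j,&r_j\le s_j<r_j+h,\\ 0,&s_j\ge r_j+h.\end{cases}$$
Let $\hat g_j$ be the tangent of $g_j$ at $v$. Choose $\hat\ell_j\in\{a_j,b_j\}$ with $\hat\ell_j(v)=\ell_j(v)$.

The step is *short* if $\Delta\le\sigma$. On a short step toss a fair coin, and call the step *accepted* if it shows heads.

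- If the step is accepted, put $x:=(1-\tau)x+\tau v$, $\ r_j:=e_j$, $\ p_j:=c_j/16$, $\ d_j':=0$.
- On every other step, put $d'_j:=\min\{d_j,\,C-c_j\}$.

In both cases finish with
$$u:=v,\qquad b_j:=\frac{c_j\hat g_j+d_j'\hat\ell_j}{c_j+d_j'},\qquad c_j:=c_j+d_j'.$$

**Output:** the final point $x$.

The Appendix gives a procedure for (6) that uses $O\big((m+\sqrt{mK}/N)\ln K\big)$ queries. It always returns a feasible pair, and this pair is a $\sigma/8$-solution with probability at least $1-\varepsilon^2/(8T)$. The rest of a step takes $O(1)$ passes.

**Remark 1.** The function $g_j$ is convex and has a $\tau$-Lipschitz gradient. By convexity, it lies above the tangent of $f_j$ at $x$ and below $f_j$.

We claim that $b_j\le g_j$ at every step. This holds initially, and a step that is not accepted preserves it because $g_j$ does not change. After an accepted step, $b_j=\hat g_j$ is an affine minorant of $f_j$ whose slope is $\nabla f_j$ at the new $x$. Hence it lies below the tangent of $f_j$ there, and so below the new $g_j$.

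It follows that
$$\ell_j\le g_j\le f_j,\qquad 0\le e_j\le\min\Big\{g_j(v)-b_j(v),\ \frac\tau2\|v-u\|^2\Big\}.\tag{7}$$
On accepted steps $\Delta\le\sigma$, so $e_j\le\bar e$. Consequently, at all times,
$$0\le r_j\le\bar e,\qquad\sum_jw_jp_jr_j\le\frac\sigma{16}.\tag{8}$$

**Lemma 1.** *Let $\Lambda\ge F_*$, and suppose that all auxiliary problems are solved to the required accuracy. Then at least $T/4$ steps are short.*

*Proof.* By (7), the pair $(x_*,f(x_*))$ always belongs to $\mathcal Z$. Consider the potential
$$W=\frac12\|x_*-u\|^2+\sum_jw_jc_j\,(f_j-b_j)(x_*)\ \ge0.$$
Initially $W\le1$. After a step it becomes
$$W^+=\frac12\|x_*-v\|^2+\sum_jw_j\Big[c_j(f_j-\hat g_j)(x_*)+d_j'(f_j-\hat\ell_j)(x_*)\Big].$$

By Definition 2, the derivative of the objective of (6) at $(v,\zeta)$ along the vector $(x_*-v,\ f(x_*)-\zeta)$ is at least $-\sigma/8$. We bound this derivative term by term.

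The quadratic term gives
$$\tfrac12\|x_*-u\|^2-\tfrac12\|x_*-v\|^2-\tfrac12\|v-u\|^2.$$
By (7), the function $g_j-b_j$ gives
$$(\hat g_j-b_j)(x_*)-(g_j-b_j)(v)\le(f_j-b_j)(x_*)-(f_j-\hat g_j)(x_*)-e_j.$$

The two penalties with index $j$ consist of four terms $\alpha[\varphi]_+$, where
$$\varphi(v,\zeta)=\beta+l(v)-\zeta_j,\qquad l\in\{a_j,b_j\},\qquad(\alpha,\beta)\in\{(p_j,r_j),\ (\rho_j,r_j+h)\}.$$
At $(x_*,f(x_*))$ the affine function $\varphi$ has the value $\varphi_*=\beta-(f_j-l)(x_*)\le\beta$. By convexity, the derivative of $[\varphi]_+$ is at most $[\varphi_*]_+\le\beta$. If $\varphi(v,\zeta)>0$, this derivative equals $\varphi_*-\varphi(v,\zeta)$ and is at most $\varphi_*$. When $d_j>0$, the latter case occurs for a term with $l=\hat\ell_j$ and $\alpha=d_j$. So the four terms give at most
$$4p_jr_j+2\rho h-d_j(f_j-\hat\ell_j)(x_*).$$

Add these bounds with their weights, and use $d_j'\le d_j$ and $\hat\ell_j\le f_j$:
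$$-\frac\sigma8\le W-W^+-\Delta+4\sum_jw_jp_jr_j+2\rho h.$$
By (4) and (8), $W^+\le W-\Delta+\sigma/2$. Hence the sum of $\Delta$ over all steps is at most $1+T\sigma/2=3T\sigma/4$. Since $\Delta\ge0$, at most $3T/4$ steps have $\Delta>\sigma$. ∎

Call $j$ *unsaturated* at a step if $c_j<C$ when the step begins. Call $j$ *regular* if, among the accepted steps at which it is unsaturated, at most $8J$ have $s_j<r_j$ and at most $16N$ have $s_j<r_j+h$.

**Lemma 2.** *Each $j$ is regular with probability at least $1-2e^{-2J}$.*

*Proof.* Cut the run into epochs after each accepted step. Throughout an epoch, $16p_j$ equals the value of $c_j$ at the start of that epoch.

Consider only short steps at which $j$ is unsaturated. Such a step has type I if it is the first of them in its epoch with $d_j=p_j$. It has type II if $0<d_j<p_j$, in which case $d_j=\rho$. The type is determined before the coin is tossed.

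Tails on a step of type I either saturates $j$ or makes $c_j$ at least $17/16$ times its value at the start of the epoch. By (4), $J$ such tails saturate $j$. So there can be more than $8J$ steps of type I only if the first $8J$ of them give fewer than $J$ tails. By Hoeffding's inequality, this has probability at most $e^{-2J}$.

Likewise, $N$ tails on steps of type II saturate $j$. So there are more than $8N$ steps of type II with probability at most $e^{-2N}\le e^{-2J}$.

Suppose that neither event occurs, and consider the accepted steps at which $j$ is unsaturated. Each one with $d_j=p_j$ ends an epoch that contains a step of type I, so there are at most $8J$ of these. All others with $d_j>0$ have type II. Since $8J+8N\le16N$, the index $j$ is regular. ∎

**Lemma 3.** *If $\Lambda\ge F_*$, then with probability at least $1-\varepsilon^2/4$ the output satisfies $F(x)\le\Lambda+\varepsilon/2$.*

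*Proof.* We exclude three events.

- Some auxiliary problem is not solved to the required accuracy. This has probability at most $\varepsilon^2/8$.
- The first $T/4$ tosses give fewer than $T/16$ heads. By Hoeffding's inequality, this has probability at most $e^{-T/32}$.
- The indices that are not regular have total weight $\sum w_j>\varepsilon/4$. By Lemma 2 and Markov's inequality, this has probability at most $8Ke^{-2J}$.

The sum of these bounds is at most $\varepsilon^2/4$. Outside the three events, Lemma 1 shows that there are $A\ge T/16$ accepted steps. Number them by $k=1,\dots,A$, and give their quantities a second index $k$. The debt used at step $k$ is $r_{jk}=e_{j,k-1}$, with $e_{j0}=0$. Put
$$\omega_k=\tau(1-\tau)^{A-k},\qquad\eta=(1-\tau)^A\le e^{-\lambda}\le\frac\varepsilon{16}.$$
The $\omega_k$ increase with $k$, and $\eta+\sum_k\omega_k=1$.

By (5), accepted step $k$ replaces $f_j(x)$ by $(1-\tau)f_j(x)+\tau(\zeta_{jk}+e_{jk}-s_{jk})$. So the output satisfies
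$$f_j(x)=\eta f_j(x_0)+\sum_k\omega_k\zeta_{jk}+Z_j,\qquad Z_j=\sum_k\omega_k(e_{jk}-s_{jk}).$$
Using (2), the convexity of $\Phi$, the level constraint and (3), we get
$$F(x)\le\Lambda+\frac\eta2+\sum_jw_j[Z_j]_+.\tag{9}$$

Let $\kappa_j$ be the last accepted step at which $j$ is unsaturated, or $0$ if there is none. Let $Y_j$ be the part of $Z_j$ with $k\le\kappa_j$. For $k>\kappa_j$ we have $c_j=C$, so $\Delta\le\sigma$ gives $\sum_{j:\,\kappa_j<k}w_je_{jk}\le\sigma/C$. Since $s_{jk}\ge0$,
$$\sum_jw_j[Z_j]_+\le\frac\sigma C+\sum_jw_j[Y_j]_+.\tag{10}$$

Always $Y_j\le\bar e\le1$. We show that $Y_j\le2\eta$ for regular $j$. Write $\kappa=\kappa_j$, and note that $(1-\tau)^{32N}\ge1/2$.

If $\kappa<32N$, then $Y_j\le\sum_{k\le\kappa}\omega_k\le(1-\tau)^{A-\kappa}\le2\eta$.

Now let $\kappa\ge32N$. Since $\omega_ke_{jk}\le\omega_{k+1}r_{j,k+1}$ for $k<\kappa$,
$$Y_j\le\omega_\kappa\bar e+\sum_{k\le\kappa}\omega_k(r_{jk}-s_{jk}).$$
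At most $8J$ terms of this sum are positive, and each is at most $\omega_\kappa\bar e$. At least $16N$ of its last $32N$ terms have $s_{jk}\ge r_{jk}+h$, and each of these is at most $-\omega_\kappa h/2$. By (4),
$$Y_j\le\omega_\kappa\big[(8J+1)\bar e-8Nh\big]\le0.$$

Substituting in (9) and (10), we obtain
$$F(x)-\Lambda\le\frac\eta2+\frac\sigma C+2\eta+\frac\varepsilon4\le\Big(\frac1{32}+\frac1{16}+\frac18+\frac14\Big)\varepsilon<\frac\varepsilon2.\qquad∎$$

**Theorem 1.** *There is a randomized method for problem (1) that makes*
$$O\big((mK^{1/4}+\sqrt{mK})\ln^3K\big)$$
*queries and returns $x\in Q$ with $\mathsf E\,F(x)-F_*\le\varepsilon$. The constant is absolute.*

*Proof.* Start with $[\Lambda_-,\Lambda_+]=[\Lambda_0,\Lambda_0+1/2]$. Run the algorithm with the midpoint $\Lambda$, and evaluate $F$ at its output by one pass. If the value is at most $\Lambda+\varepsilon/2$, put $\Lambda_+:=\Lambda$; otherwise put $\Lambda_-:=\Lambda$. After $\lceil\log_2K\rceil+1\le2K$ runs, the interval has length at most $\varepsilon/4$. Return the best point among $x_0$ and the outputs.

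Its value is at most $\Lambda_++\varepsilon/2$. By Lemma 3, the inequality $\Lambda_-\le F_*$ is preserved throughout with probability at least $1-\varepsilon/2$, and then the error is at most $3\varepsilon/4$. In any case the error is at most $1/2$, by (3). So the expected error is at most $\varepsilon$.

Each run has $O(N\ln K)$ steps, each step costs $O\big((m+\sqrt{mK}/N)\ln K\big)$ queries, and $N=O(K^{1/4})$. This gives the bound. ∎

## 3. Lower bound for an oracle that returns a part of the model

The notation of the algorithm is not used in this section. We build a chain of $N$ secrets. Once one secret is known, each block reveals one bit of the next, and a constant fraction of these bits must be collected before the method can advance.

Fix $N\ge1$ and a power of two $q\in[1000N,2000N)$. Assume that $m\ge q^2$, and put $r=\lfloor\sqrt m\rfloor$ and $\theta=3/q$.

**Lemma 4.** *There are a finite set $\mathcal P$ and maps $\beta_i:\mathcal P\to\{0,1\}$ and $\pi_i:\mathcal P\to\{1,\dots,q\}$, $i=1,\dots,m$, with the following properties.*

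*(a) If $P\ne P'$, then $\beta_i(P)\ne\beta_i(P')$ for at least $m/4$ indices $i$.*

*(b) Let $P$ be uniform on $\mathcal P$, conditioned on the values of at most $m/100$ of the bits $\beta_i(P)$. If $\xi_{ia}\ge0$ and $\sum_a\xi_{ia}\le1$ for every $i$, then*
$$\mathsf P\Big(\frac1m\sum_i\xi_{i,\pi_i(P)}>\theta\Big)\le2^{-r}.$$

*Proof.* Take $\mathcal P=\mathbb F_2^{\lfloor m/6\rfloor}$, and identify $\{1,\dots,q\}$ with $\mathbb F_2^{\log_2q}$. Choose all $\beta_i$ and $\pi_i$ as independent uniformly random linear maps. Note that $m\ge10^6$.

By Hoeffding's inequality and a union bound over nonzero vectors, (a) fails with probability at most $2^{m/6}e^{-m/8}<1/4$.

Consider the nonempty sums formed from at most $m/100$ functionals $\beta_i$ and from the coordinates of at most $r$ maps $\pi_i$. There are at most $(100e)^{m/100}(mq)^r\le2^{0.081m+0.04m}$ such sums. Each is identically zero with probability at most $2^{1-m/6}$. So we can fix maps for which (a) holds and none of these sums is zero. For uniform $P$, any set of at most $m/100$ bits and any $r$ values $\pi_i(P)$ are then jointly independent and uniform.

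Under the conditioning in (b), the variables $X_i=\xi_{i,\pi_i(P)}\in[0,1]$ are therefore $r$-wise independent, with means at most $1/q$. Following [13], let $S$ be the sum of $X_{i_1}\cdots X_{i_r}$ over ordered tuples of distinct indices. Then $\mathsf ES\le(m/q)^r$. If $\sum_iX_i>3m/q$, then $S\ge(\sum_iX_i-r)^r\ge(2m/q)^r$, because $r\le m/q$. Markov's inequality proves (b). ∎

We now define the problem. Its variables are $x_{kia}$ for $0\le k\le N$, and $z_j$ for $j=(k,i,a,\nu)$ with $0\le k<N$. Here $1\le i\le m$, $1\le a\le q$ and $\nu\in\{0,1\}$. There are $n=2qNm$ indices $j$, and $(k,i,a,\nu)$ belongs to block $i$. We use the Euclidean norm
$$\|(x,z)\|^2=\frac1m\sum x_{kia}^2+\frac1n\sum z_j^2.$$

A *chain* is a sequence $\mathbf P=(P_0,\dots,P_N)$ in $\mathcal P$ with $P_0=0$. Put
$$s_k(x,\mathbf P)=\frac1m\sum_ix_{k,i,\pi_i(P_k)},\qquad j_{ki}(\mathbf P)=\big(k,\,i,\,\pi_i(P_k),\,\beta_i(P_{k+1})\big).$$
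Let $Q$ be the polytope defined by $x\ge0$, $\sum_ax_{kia}\le1$, $0\le z_j\le1$, and
$$\frac1m\sum_{k<N}\sum_iz_{j_{ki}(\mathbf P')}\le\sum_{k\le N}s_k(x,\mathbf P')-\frac14\qquad\text{for every chain }\mathbf P'.\tag{11}$$
Its squared diameter is at most $2(N+1)+1\le5N$.

Let $H(s)=0$ for $s\le\theta$, and let $H'(s)=\min\{1,(s-\theta)/(2\theta)\}$ for $s\ge\theta$. Then $H$ is convex, $H'$ is $q/6$-Lipschitz, $H(s)\ge s-2\theta$, and $H(1)\le1$. For a hidden chain $\mathbf P$, define
$$f_j(x,z)=\begin{cases}H\big(s_k(x,\mathbf P)\big)-z_j,&j=j_{ki}(\mathbf P)\text{ for some }k,i,\\-z_j,&\text{otherwise},\end{cases}\qquad F=\frac1m\sum_j[f_j]_+.\tag{12}$$
Neither $Q$ nor the outer function depends on $\mathbf P$. Each $s_k$ is a linear functional of norm $1$. So the assumptions of Section 2 hold with $M_j=1/m$, $L_j=q/6$, and
$$L=q^2N/3,\qquad R^2=5N.\tag{13}$$

**Lemma 5.** *For (12) we have $F_*=0$. Every $(x,z)\in Q$ with $s_N(x,\mathbf P)\le\theta$ satisfies $F(x,z)>1/5$.*

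*Proof.* Set the coordinates $x_{k,i,\pi_i(P_k)}$ and $z_{j_{ki}(\mathbf P)}$ to $1$, and all others to $0$. At this point $F=0$. To check (11), take a chain $\mathbf P'$. For each $k<N$,
$$s_k(x,\mathbf P')-\frac1m\sum_iz_{j_{ki}(\mathbf P')}=\frac1m\,\#\big\{i:\ \pi_i(P_k')=\pi_i(P_k),\ \ \beta_i(P'_{k+1})\ne\beta_i(P_{k+1})\big\}\ge0.$$
If $\mathbf P'=\mathbf P$, then $s_N(x,\mathbf P')=1$. Otherwise let $k+1$ be the first position at which the chains differ. For this $k$ the displayed quantity is at least $1/4$, by Lemma 4(a). In both cases (11) holds, so $F_*=0$.

For an arbitrary point of $Q$, keep only the terms $j_{ki}(\mathbf P)$ in $F$ and apply (11) with $\mathbf P'=\mathbf P$. Writing $s_k=s_k(x,\mathbf P)$, we get
$$F(x,z)\ge\sum_{k<N}\big(H(s_k)-s_k\big)-s_N+\frac14\ge\frac14-2N\theta-s_N.$$
It remains to note that $(2N+1)\theta\le0.009$. ∎

**Lemma 6.** *Let $B=\lfloor m/100\rfloor$. For every randomized method that makes fewer than $BN$ queries, there is a chain $\mathbf P$ on which its expected error exceeds $1/8$.*

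*Proof.* Choose $P_1,\dots,P_N$ independently and uniformly, and fix the random bits of the method. We may assume that it makes exactly $BN-1$ queries. Together with the output, this gives $BN$ points of $Q$. Divide them into consecutive phases $k=1,\dots,N$ of $B$ points each.

First run the method against a truncated oracle, which in phase $k$ omits all terms $H(s_l)$ with $l\ge k$. At a given point, its answer for block $i$ is determined by $P_1,\dots,P_{k-1}$ and the single bit $\beta_i(P_k)$.

Thus each point of phase $k$ is determined by $P_1,\dots,P_{k-1}$ and fewer than $B$ adaptively chosen bits of $P_k$. Given these data, $P_k$ is uniform subject to the values of those bits, and the later secrets are uniform. By Lemma 4(b), for each $l\ge k$ the point has $s_l>\theta$ with probability at most $2^{-r}$. The probability that this happens for any point and any such $l$ is at most $BN^22^{-r}\le m^22^{-r}<1/4$.

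If it never happens, the omitted terms and their gradients vanish at all queries. By induction, the run against the true oracle is then the same, and its output has $s_N\le\theta$. By Lemma 5, the error averaged over $\mathbf P$ is at least $\frac34\cdot\frac15>\frac18$. Averaging over the random bits of the method finishes the proof. ∎

We also need the following result [4, Theorem 7]. For $m\ge2$ and sufficiently large dimension, a randomized method needs $\Omega(m+\sqrt{mLR^2/\varepsilon})$ component queries to minimize an average of $m$ convex functions with $L$-Lipschitz gradients over a ball of diameter $R$, to expected accuracy $\varepsilon$. Such an average is an instance of (1) with $n=m$ and $M_j=1/m$.

**Theorem 2.** *Let $m\ge2$ and $K\ge2$. A randomized method that guarantees $\mathsf E\,F(x)-F_*\le\varepsilon$ on all problems (1) with given $m$, $L$ and $R$ needs*
$$\Omega\big(mK^{1/4}+\sqrt{mK}\big)$$
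*queries in the worst case. This remains true if every block contains at most $\sqrt K$ functions.*

*Proof.* The result just quoted gives $\Omega(m+\sqrt{mK})$. This suffices if $K<10^8$ or $m<400\sqrt K$, since then $mK^{1/4}=O(m+\sqrt{mK})$.

Otherwise take $N=\lfloor K^{1/4}/100\rfloor\ge1$, so that $q^2\le400\sqrt K\le m$. By (13), problem (12) with accuracy $1/8$ has $8LR^2\le(100N)^4\le K$. After rescaling, it is therefore admissible for the given $L$, $R$ and $\varepsilon$. Its blocks contain $2qN\le\sqrt K$ functions. By Lemma 6, at least $BN=\Omega(mK^{1/4})$ queries are needed. ∎

## 4. Corollaries

### 4.1. *Comparison with the fast gradient method*

The method of [1] makes $O(m\sqrt K)$ queries. No deterministic method does better in order, even for an average [4, Theorem 3]. For randomized methods, Theorems 1 and 2 give two regimes, up to logarithms.

| Regime | Optimal number of queries | Gain over [1] |
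|---|---|---|
| $m\le\sqrt K$ | $\sqrt{mK}$ | $\sqrt m$ |
| $m\ge\sqrt K$ | $mK^{1/4}$ | $K^{1/4}$ |

In the first regime, every outer function satisfying (2) is as cheap as the sum, and Theorem 1 is optimal already for $n=m$. In the second regime, nonsmoothness has a price. It is forced by the simple outer function $\frac1m\sum_j[\zeta_j]_+$.

### 4.2. *Strongly convex problems*

Suppose that $F(x)-F_*\ge\frac\mu2\|x-x_*\|^2$ on $Q$, and put $\kappa=2+L/\mu$. If $F(y)-F_*\le\varepsilon_0$, then $x_*$ lies within distance $\sqrt{2\varepsilon_0/\mu}$ of $y$. Apply Theorem 1 with accuracy $\varepsilon_0/4$ on the intersection of this ball with $Q$. Here we may take $K=32\kappa$.

By Markov's inequality, the new error is at most $\varepsilon_0/2$ with probability at least $1/2$. Repeating the run and keeping the best point makes this probability close to $1$. Thus $S$ halvings, with total failure probability $\alpha$, cost
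$$O\big((m\kappa^{1/4}+\sqrt{m\kappa})\,S\ln^3\kappa\,\ln(2S/\alpha)\big)$$
queries. Restarting the method of [1] costs $O(m\sqrt\kappa\,S)$.

### 4.3. *Further examples*

1. **Exact penalties.** For $F=f_0+\Gamma\sum_{j\ge1}[f_j]_+$, Theorem 1 applies with $L=L_0+\Gamma\sum_{j\ge1}L_j$.
2. **Averages of maxima.** Let $F=\frac1m\sum_{i\le m}\max_{l\le p}f_{il}$, where all gradients are $L_1$-Lipschitz and a query returns one summand's functions. Then $L=pL_1$.
3. **Conditional value at risk.** Let $F$ be the average of the $k$ largest of $m$ convex losses with $L_1$-Lipschitz gradients. Then $L=mL_1/k$.

## 5. Conclusion

The randomized complexity of minimizing a superposition with $m$ separately queried blocks is $mK^{1/4}+\sqrt{mK}$, up to a factor $\ln^3K$.

This is a result about oracle complexity in the Euclidean norm, with queries in $Q$. The method solves a constant number of explicit convex programs per query, and each involves $\Phi$ and all stored minorants, so we claim no gain in arithmetic cost. The lower bound uses blocks of up to $\sqrt K$ functions. For blocks of one function and $m>\sqrt K$, the complexity lies between $\Omega(m)$ and $\widetilde O(mK^{1/4})$, and we leave its order open.

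## *Appendix*

We solve (6) to the accuracy of Definition 2 by means of the following result [3, Theorem 2.1]. Let $U$ be an average of $m'$ convex functions with $L'$-Lipschitz gradients, and let $\Psi$ be closed and $1$-strongly convex. Starting from a point with error at most $D$, the Katyusha method minimizes $U+\Psi$ to expected accuracy $\xi$ using $O\big((m'+\sqrt{m'L'})\ln(D/\xi)\big)$ component gradients and proximal steps for $\Psi$. With Option I of that method, all iterates lie in the domain of $\Psi$.

Write the objective of (6) as $U(v)+\Pi(v,\zeta)$, where $U=\sum_jw_jc_jg_j$. The function $\Pi$ and the set $\mathcal Z$ are known. Put
$$\Psi(v)=\min\{\Pi(v,\zeta):(v,\zeta)\in\mathcal Z\},$$
with $\Psi(v)=+\infty$ if there is no such $\zeta$. Lowering a larger $\zeta_j$ to $\ell_j(v)+r_j+h$ preserves both feasibility and the value of $\Pi$. So the minimum may be taken over a compact set. It follows that $\Psi$ is closed and $1$-strongly convex, with domain in $Q$.

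Put $\gamma=1+K/N^2$, and let $\bar w_i$ be the total weight $\sum w_j$ of block $i$. By (4), the part of $U$ that belongs to block $i$ has a $\gamma\bar w_i$-Lipschitz gradient. In particular, $\nabla U$ is $\gamma$-Lipschitz. Split the part of block $i$ into $\lceil m\bar w_i\rceil$ equal pieces. This writes $U$ as an average of $m'\le2m$ convex functions with $2\gamma$-Lipschitz gradients. Each component gradient costs one query, at a point $(1-\tau)x+\tau v\in Q$.

Let $S(y)$ be the minimizer of $\langle\nabla U(y),\cdot\rangle+\Psi$, which costs one pass. By strong convexity, the map $S$ is $\gamma$-Lipschitz. It fixes the minimizer $v^\circ$ of $U+\Psi$. Since $Q$ has diameter at most $1$, the point $S(u)$ has error at most $\gamma/2$ in this problem.

Run Katyusha from $S(u)$ to expected accuracy $\xi$. Its output $\tilde v$ satisfies $\mathsf E\|\tilde v-v^\circ\|^2\le2\xi$. Return $v=S(\tilde v)$, together with a vector $\zeta$ that attains $\Psi(v)$.

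This pair minimizes $\langle\nabla U(\tilde v),v\rangle+\Pi(v,\zeta)$ over $\mathcal Z$ exactly. By the optimality condition and the bound on the diameter, it is a $\widetilde\delta$-solution of (6) with
$$\widetilde\delta=\|\nabla U(v)-\nabla U(\tilde v)\|\le\gamma(1+\gamma)\|\tilde v-v^\circ\|.$$
By Markov's inequality,
$$\mathsf P\big(\widetilde\delta>\sigma/8\big)\le\frac{128\,\gamma^2(1+\gamma)^2\,\xi}{\sigma^2}.$$
Choose $\xi$ so that the right-hand side equals $\varepsilon^2/(8T)$. Then $\ln(\gamma/\xi)=O(\ln K)$, and the number of queries is
$$O\big((m+\sqrt{m\gamma})\ln K\big)=O\big((m+\sqrt{mK}/N)\ln K\big),$$
which is the bound used in Section 2.
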